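# The Sharp Threshold for Transfer Learning in Sparse Degree-Corrected Mixed Membership Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks observed on the same nodes can help one another. For the Degree-Corrected Mixed-Membership (DCMM) model, existing transfer methods remove an eigenspace shared with the sources, and their theory credits the benefit to a larger eigenvalue gap. We determine when the private structure of a bounded-degree target can be learned, allowing an arbitrary joint law of target and source memberships. Two numbers govern the answer. The first, $\tau$, is the norm of an operator built from the conditional covariance of the target memberships given the sources. The second, $\gamma$, measures the private information visible in edge counts. We give a polynomial-time estimator that is told neither the parameters nor the informative sources. For $\tau$ bounded away from one, it improves on the best source-only estimator by at least a constant times $\gamma+\mathbf 1\{\tau>1\}$. When the private part is strictly sub-Gaussian, no estimator improves by a larger order, so $\tau=1$ is a sharp information-theoretic threshold. The number $\tau$ can exceed the eigenvalue-gap signal-to-noise ratio by any factor, and transfer can succeed where every method based on the shared subspace fails.

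## 1 Introduction

Trade, citation and social data often consist of several networks on one set of nodes. Typically the network of interest is sparse, while related networks are well observed. Part of the target's structure can be read from these sources. The rest is private and must be learned from the target's own edges.

He, Qin and Tang (2026) formalize this for DCMM. They split the eigenspace of each network into a shared and a private part, estimate the shared part from the sources, and project it out of the target. Their leading error term is the noise level divided by the eigenvalue gap of the projected matrix, and they identify the growth of this gap as the reason transfer helps.

This leaves the basic question open: given the sources, when can the private structure be learned at all? An upper bound for one procedure cannot settle this, and the bound is informative only when the gap is large compared with the noise. We locate the threshold, attain it in polynomial time, and show that it is not determined by eigenvalue gaps. The sources also reveal *where the private variation is concentrated*, and projection discards this information.

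### 1.1 Closely Related Works

The DCMM model and its spectral estimation are due to Jin, Ke and Luo (2024). The eigenvalue-gap account of transfer goes back to Li et al. (2024). Minimax rates for shared subspaces are studied by Yang and Ma (2025) and Song, Yang and Ma (2026). Other transfer problems are treated by Jalan et al. (2024) for latent variable networks and by Chakraborty and Nandy (2026) for clustering. None of these gives a threshold for the private part of a bounded-degree network.

For a single sparse network, the benchmark is the Kesten–Stigum condition $\lambda_2^2>\lambda_1$. It is sharp for two symmetric communities (Massoulié, 2014; Mossel, Neeman and Sly, 2015, 2018), also with degree correction (Gulikers, Lelarge and Massoulié, 2018). It is sufficient for Dirichlet mixed memberships (Hopkins and Steurer, 2017) and for graphons (Abbe, Li and Sly, 2020). Unequal expected degrees make weak recovery trivial (see Mossel, Sly and Sohn, 2024). Sharp thresholds with node features are known for two communities with high-dimensional Gaussian features (Lu and Sen, 2023; Le Minh, 2027). Matrix-valued signal-to-noise ratios appear in the large-degree analysis of Reeves, Mayya and Volfovsky (2019).

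Our algorithm builds on the self-avoiding walks and cross-validation of Hopkins and Steurer (2017), and on color coding (Alon, Yuster and Zwick, 1995). Scalar edge weights are used by Heimlicher, Lelarge and Massoulié (2012) and Stephan and Massoulié (2022). Here the weights are non-commuting matrices that depend on estimated features. Our lower bound develops the conditioned second moment and sub-Gaussian methods of Banks et al. (2016) and Perry et al. (2018).

### 1.2 Main Contributions

First, we identify the transfer operator, whose norm $\tau$ replaces the eigenvalue gap. Second, we construct a polynomial-time estimator that learns private structure whenever $\tau>1$, for any number of communities and any joint law of memberships satisfying boundedness conditions (Theorem 1). Third, we prove a matching lower bound for all estimators when the private part is strictly sub-Gaussian (Theorem 2). This determines the optimal benefit of the target's edges up to constants on both sides of the threshold. Finally, we show that the eigenvalue-gap criterion can be wrong by an unbounded factor (Section 5).

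### 1.3 Organization and Notations

Section 2 sets up the model, Section 3 gives the algorithm, Section 4 states the results, and Section 5 gives two examples. Proofs are in the Appendix.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. A prime denotes an independent copy of a node, and $\mathbb E'$ averages over that copy. Limits are taken as the number of nodes $d\to\infty$ with the model fixed. Unless stated otherwise, positive constants $c,C$ depend only on the quantities $K,B,\eta$ introduced below.

## 2 Methodology

### 2.1 Review of DCMM

Node $i$ has a degree parameter $\theta_i$ and a membership vector $\pi_i$ over $K$ communities. Put $z_i=\theta_i\pi_i$. Given a symmetric matrix $P$, the target adjacency matrix $X$ has conditionally independent edges with probabilities

$$H_{ij}=g(z_i,z_j)/d\quad(i\ne j),\qquad g(z,z')=z^\top Pz',\qquad H_{ii}=0 .$$

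Expected degrees are therefore bounded. The loss of an estimator is $\|\hat H-H\|_F^2$.

### 2.2 Transfer Learning for DCMM

Let $u_i\in\mathbb R^J$ be the features of node $i$ that the sources reveal. The pairs $x_i=(z_i,u_i)$ are i.i.d. with an unknown law $\mu$. Two cases are of interest.

**(F1) All source eigenspaces.** There is a fixed number of DCMM sources. Source $k$ has edge probabilities $\rho_k(z_i^k)^\top P_kz_j^k/d$, with $\rho_k\ge\log d$ and bounded $z^k$. Both $P_k$ and $G_k=\mathbb E z^k(z^k)^\top$ are nonsingular. Let $u_i$ stack the vectors $G_k^{-1/2}z_i^k$. The joint law of $(z,z^1,z^2,\dots)$ is arbitrary, so this covers exact sharing, approximate sharing and uninformative sources.

**(F2) The shared subspace.** Here $u_i=A^\top z_i$ with $\mathbb E uu^\top=I$. The matrix with rows $u_i^\top$ spans the shared subspace of He, Qin and Tang (2026).

Define

$$m=\mathbb E[z\mid u],\qquad r=z-m,\qquad \Sigma=\operatorname{Cov}(z\mid u),$$
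$$\bar g=m^\top Pm',\qquad \delta=g-\bar g,\qquad R_0=\mathbb E\delta^2 .$$

The best estimator based on the features alone is $\bar H_{ij}=\bar g(u_i,u_j)/d$, and its risk tends to $R_0$. To learn private structure is to have limiting risk below $R_0$.

There are two ways to do so. The first uses edge counts, and is measured by

$$\Gamma(u)=\mathbb E\big[(r^\top Pm')^2\mid u\big],\qquad \gamma=\mathbb E\,\Gamma(u)^2 .$$

We have $\gamma=0$ exactly when a node's expected number of edges into any group defined by features depends only on its own features.

The second way uses long paths. Put $S(u,u')=\Sigma(u)^{1/2}P\,\Sigma(u')^{1/2}$. The **transfer operator** acts on square-integrable $K\times K$ matrix-valued functions of $u$ by

$$(\mathcal TQ)(u)=\mathbb E'\left[\frac{S(u,u')\,Q(u')\,S(u,u')^\top}{\bar g(u,u')}\right],\qquad \tau=\|\mathcal T\|. \tag{1}$$

The case $\gamma=0$ arises naturally. In (F2), let $G=\mathbb Ezz^\top$. Suppose the shared subspace is spanned by population eigenvectors, so that $PGA=A\Lambda$ for some $\Lambda$, and that $m$ is linear in $u$. Then $m=GAu$ and $r^\top Pm'=r^\top A\Lambda u'=0$. Hence $\gamma=0$, and $\delta=r^\top Pr'$ is the kernel of the projected target matrix.

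## 3 Algorithm

The inputs are $X$, estimated features $\hat u_i$, the number $K$, a bound $B\ge1$ and a margin $\eta\in(0,1)$. Set

$$\varepsilon=\eta/20,\qquad \ell=\lceil\log d/\log(1+\eta/2)\rceil .$$

An *edge design* is a pair $(b,W)$ of functions of $(u,u')$. The function $b$ is symmetric with values in $[0,B]$. The function $W$ takes $K\times K$ matrix values with entries in $[-B^4,B^4]$, and $W(u',u)=W(u,u')^\top$. A *node design* is a pair $(\phi,s)$ of functions of $u$ with values in $[-1,1]$ and $[0,1]$.

A design is *rational* if each coordinate is a polynomial with rational coefficients, clipped to its range. Enumerate the rational designs by increasing description length, and *list* the first $\lfloor\log d\rfloor$ of each kind.

**Algorithm 1.**

1. **Split.** Assign each edge independently to $X^{(1)},X^{(2)},X^{(3)}$ with probabilities $1-2\varepsilon,\varepsilon,\varepsilon$.

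2. **Sum over walks.** For each listed $(b,W)$, set $H^0_{ij}=b(\hat u_i,\hat u_j)/d$ for $i\neq j$ and $H^0_{ii}=0$. Put
$$Y_{ij}=\big(X^{(1)}_{ij}-(1-2\varepsilon)H^0_{ij}\big)\,W(\hat u_i,\hat u_j).$$
Let $F$ be the symmetric $dK\times dK$ matrix with blocks
$$F_{ij}=\sum_{\substack{i=i_0,i_1,\dots,i_\ell=j\\ \text{all distinct}}}Y_{i_0i_1}Y_{i_1i_2}\cdots Y_{i_{\ell-1}i_\ell}. \tag{2}$$
Compute the approximation $\bar F$ described below, and an orthonormal eigenbasis of $\bar F$.

3. **Form candidates.** For each listed $(\phi,s)$, let $\xi$ range over the nonzero vectors among $(\phi(\hat u_j))_j$ and $(\phi(\hat u_j)\hat v_{j,a})_j$, scaled to unit length. Here $\hat v$ runs over the eigenbasis and $a\le K$. Form
$$H^0+\operatorname{diag}\big(s(\hat u_i)\big)\,\big(X^{(2)}/\varepsilon-H^0\big)\,\xi\xi^\top. \tag{3}$$
Symmetrize, set the diagonal to zero, and clip the entries to $[0,B/d]$. These matrices and $H^0$ are the candidates.

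4. **Validate.** Return the candidate $\hat H$ minimizing $\|\hat H\|_F^2-2\langle\hat H,X^{(3)}\rangle/\varepsilon$.

To obtain $\bar F$, color the nodes uniformly at random with $\ell+1$ colors. Restrict (2) to walks whose nodes all have different colors, and divide by $(\ell+1)!/(\ell+1)^{\ell+1}$. Dynamic programming over sets of colors computes this in $O(2^\ell d^3K^3)$ operations. Let $\bar F$ be the average over $\lceil(6KB^5)^{2\ell}\rceil$ independent colorings. Since $\ell=O(\log d)$, the whole algorithm takes $O(d^C)$ arithmetic operations.

## 4 Statistical Theory

### 4.1 Basic Assumptions

**Assumption 1.** $\|P\|\le B$, and almost surely $|z|\le B$ and $B^{-1}\le g(z,z')\le B$.

**Assumption 2.** The vector $u$ is bounded. Given $\mathcal U=(u_1,\dots,u_d)$, the sources are independent of $(z_1,\dots,z_d,X)$. The $\hat u_i$ are computed from the sources, and
$$\min_{O\text{ orthogonal}}\ \frac1d\sum_i|O\hat u_i-u_i|^2\to0\quad\text{in probability}.$$

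In case (F1), Assumption 2 holds when $\hat u_i$ is row $i$ of $\sqrt d$ times the leading eigenvectors of the sources, ordered by absolute eigenvalue. Indeed, the noise of source $k$ has norm $O_p(\sqrt{\rho_k})$ (Lei and Rinaldo, 2015, Theorem 5.2), its signal eigenvalues have order $\rho_k$, and the Davis–Kahan theorem applies. In case (F2), any consistent estimator of the shared subspace will do, and the independence condition says that the sources reveal nothing further about the target. No rate of consistency is needed.

The next assumption is used only for the lower bound.

**Assumption 3.** For some $\kappa\ge1$ and all $a\in\mathbb R^K$,
$$\mathbb E[\exp(a^\top r)\mid u]\le\exp(\kappa\,a^\top\Sigma a/2).$$

When $\kappa=1$, we call the private part *strictly sub-Gaussian*. This holds if, given $u$, the vector $r$ is a linear image of independent signs, centered uniform variables or centered symmetric Beta variables. The linear map may depend on $u$ in any way.

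### 4.2 Upper Bound

**Theorem 1.** Under Assumptions 1 and 2, the output of Algorithm 1 satisfies
$$\limsup_{d\to\infty}\mathbb E\|\hat H-H\|_F^2\ \le\ R_0-c\,\big(\gamma+\mathbf 1\{\tau\ge1+\eta\}\big).$$
The same estimator also satisfies this bound when $R_0,\gamma,\tau$ are computed with $u$ replaced by any measurable function of $u$.

By the last statement, the guarantee holds simultaneously for every subset of the sources, including the empty one. Harmful sources cannot spoil it, and no separation between informative and uninformative sources is required.

### 4.3 Lower Bound

Let $\mathcal G_d=R_0-\inf_{\hat H}\mathbb E\|\hat H-H\|_F^2$. The infimum is over all estimators that see $X$, the sources and $\mathcal U$, and that know $\mu$ and $P$.

**Theorem 2.** Under Assumptions 1–3, if $\kappa\tau\le1-\eta$, then
$$\limsup_{d\to\infty}\mathcal G_d\le C\gamma,$$
where $C$ depends only on $K,B,\eta,\kappa$.

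Since $\mathcal G_d\le R_0\le B^2$, the two theorems combine as follows.

**Corollary 1 (sharp threshold).** Under Assumptions 1–3 with $\kappa=1$, if $|\tau-1|\ge\eta$, then
$$c\big(\gamma+\mathbf 1\{\tau>1\}\big)\le\liminf\mathcal G_d\le\limsup\mathcal G_d\le C\big(\gamma+\mathbf 1\{\tau>1\}\big),$$
and Algorithm 1 attains the lower bound. In particular, if $\gamma=0$, the private structure can be learned in polynomial time when $\tau>1$, and cannot be learned by any method when $\tau<1$.

The constants do not depend on $\mu$ or $P$. The transition therefore persists when $\gamma$ is small but positive, as under approximate sharing: the benefit jumps from order $\gamma$ to order one.

### 4.4 Comparison with the Eigenvalue Gap

Let $\lambda_p$ and $\lambda_1$ be the norms of the integral operators with kernels $\delta$ and $g$. In the setting at the end of Section 2.2, $\lambda_p$ is the largest absolute eigenvalue of the projected target. Thus $\lambda_p^2/\lambda_1$ is the most favorable signal-to-noise ratio that projection can offer.

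**Proposition 1.** Under Assumption 1, if $\gamma=0$, then $\tau\ge\lambda_p^2/\lambda_1$. Equality holds if $\Sigma$ and $\bar g$ are constant.

The eigenvalue gap is thus the right quantity when the sources say nothing about the spread of the private memberships or the noise level. Otherwise it can be far off.

## 5 Examples

**Example 1: transfer that no shared subspace can provide.** Let $K=2$, $\pi=\frac12(1+v,1-v)$, $\theta=1$ and $g=\alpha_0+\alpha_1vv'$, with $0<\alpha_1<\alpha_0$. Let $v=\pm1$ with probability $p/2$ each and $v=0$ otherwise, where $p\le e^{-1}$. One source, a two-block model, reveals $u=|v|$. It tells which nodes are pure but not which community they belong to.

With the source, $\gamma=0$, $\kappa=1$ and $\tau=\alpha_1^2p/\alpha_0$. Without it, that is, with constant $u$, we have $\gamma=0$ and the operator norm is $p\tau$. The values $R_0=\alpha_1^2p^2$ and $\lambda_p=\alpha_1p$ are the same in both cases.

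Put $L=\log(1/p)$. For $|t|\le L$, since $(\cosh t-1)/t^2$ increases in $|t|$,
$$\mathbb Ee^{tv}=1+p(\cosh t-1)\le 1+t^2/(2L^2)\le e^{t^2/L}.$$
For $|t|>L$, we have $\mathbb Ee^{tv}\le e^{|t|}\le e^{t^2/L}$. So without the source, Assumption 3 holds with $\kappa=2/(pL)$. Now suppose that
$$1<\tau<\tfrac12\log(1/p).$$
By Theorem 2, the target alone cannot beat a constant estimator. Neither can the source alone. By Theorem 1, the two together can.

The column spaces of the two networks meet only in the constant vector. Hence every method that uses the source only through the exact shared subspace fails, although $\tau$ can be arbitrarily large.

**Example 2: an exactly shared subspace with no gain in the gap.** Let $K$ be even, $\theta=1$ and $\pi\sim\mathrm{Dirichlet}(\alpha,\dots,\alpha)$. Let $g=\alpha_0+\alpha_1\pi^\top\pi'$ with $\alpha_0,\alpha_1>0$. The sources reveal the pair totals $u^{(l)}=\pi^{(2l-1)}+\pi^{(2l)}$.

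All $K-1$ non-leading eigenvalues of the target equal $\alpha_1/\{K(K\alpha+1)\}$, so projection does not enlarge the gap. We have $\pi^{(2l-1)}-\pi^{(2l)}=u^{(l)}t_l$, where the $t_l$ are centered symmetric Beta variables, independent of each other and of $u$. Their moments are
$$\mathbb Et_l^{2k}=(2k-1)!!\Big/\prod_{j=0}^{k-1}(2\alpha+1+2j)\le(2k-1)!!\,(\mathbb Et_l^2)^k .$$
Hence $\kappa=1$. Also $\gamma=0$ and $\bar g=\alpha_0+\alpha_1u^\top u'/2$.

In the basis of within-pair contrasts, $S$ is diagonal with entries $\alpha_1u^{(l)}u'^{(l)}/\{2(2\alpha+1)\}$. So $\mathcal T$ acts entrywise. Its top eigenfunction is positive semidefinite (Lemma 1), and thus has a nonzero diagonal entry. It follows that
$$\tau=\frac{\alpha_1^2}{4(2\alpha+1)^2}\left\|\frac{(u^{(1)}u'^{(1)})^2}{\alpha_0+\alpha_1u^\top u'/2}\right\|,$$
where the norm is that of the integral operator with this kernel. By Corollary 1, $\tau=1$ is the exact threshold.

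As $\alpha_1/\alpha_0\to0$, the ratio of $\tau$ to $\lambda_p^2/\lambda_1$ tends to $\mathbb E(u^{(1)})^4/\{\mathbb E(u^{(1)})^2\}^2$. For fixed $\bar\alpha=K\alpha$ and large $K$, this is asymptotic to
$$\frac{3K(\bar\alpha+1)}{(\bar\alpha+2)(\bar\alpha+3)} .$$
Transfer therefore improves on the Kesten–Stigum condition by a factor of order $K$, with no change in the gap.

## 6 Conclusions and Future Work

The threshold for transfer in sparse DCMM networks is set by the operator (1), which depends on how the private variation is distributed over the nodes.

The results have three limits. The critical case $\tau=1$ is not treated. Algorithm 1 establishes polynomial-time attainability but is not practical. Finally, the lower bound is sharp only for $\kappa=1$. Some such restriction is unavoidable, since exhaustive search beats the Kesten–Stigum bound in block models with many communities (Banks et al., 2016). The results of Sohn and Wein (2025) suggest that $\tau=1$ is then the computational threshold, but we do not prove this.

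## Appendix A: Preliminary Lemmas

Let $\omega=(\Sigma^{1/2})^+r$, using the pseudoinverse. Then $r=\Sigma^{1/2}\omega$, and $\mathbb E[\omega\omega^\top\mid u]$ is the projector onto the range of $\Sigma$. Write $\delta=\delta_0+\delta_1$, where
$$\delta_0=\omega^\top S\omega',\qquad \delta_1=r^\top Pm'+m^\top Pr',\qquad \mathbb E\delta_1^2=2\,\mathbb E\Gamma\le2\gamma^{1/2}. \tag{4}$$
Put $W^*=S/\bar g$. Assumption 1 gives $B^{-1}\le\bar g\le B$, $|\delta|\le B$ and $\|W^*\|\le B^4$.

**Lemma 1.**

(a) $\mathcal T$ has a positive semidefinite eigenfunction with eigenvalue $\tau$.

(b) Let $w(u,u')$ be symmetric, with $0\le w\le(1+t)/\bar g$ for some $t\in[0,1]$. The operator on $L^2(\mu;\mathbb R^K)$ with kernel $\delta wS$ has norm at most $(1+t)\tau+C\gamma^{1/4}$. If $w=1/\bar g$, its norm is at least $\tau-C\gamma^{1/4}$.

(c) The operator $(\mathcal VQ)(x)=\mathbb E'[g\,W^*Q(x')W^{*\top}]$ on $L^2(\mu;\mathbb R^{K\times K})$ has norm at most $\max\{1,\tau+C\gamma^{1/4}\}$.

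*Proof.* (a) For a matrix $Q$, put $Q_1=(QQ^\top)^{1/2}$ and $Q_2=(Q^\top Q)^{1/2}$. Both have the same Frobenius norm as $Q$. Expanding $Q$ and $Q'$ in singular vectors and using $2|ab|\le a^2+b^2$ gives
$$2\,|\operatorname{tr}(Q^\top SQ'S^\top)|\le\operatorname{tr}(Q_1SQ_1'S^\top)+\operatorname{tr}(Q_2SQ_2'S^\top). \tag{5}$$
The operators $\mathcal T$ and $\mathcal V$ are compact and self-adjoint. By (5), the absolute Rayleigh quotient of each is maximized at a positive semidefinite function, where the quotient is nonnegative. This function is an eigenfunction whose eigenvalue is the norm.

(b) By (4), replacing $\delta$ by $\delta_0$ changes the norm by at most $C\gamma^{1/4}$. Take $f$ with $\mathbb E|f|^2=1$ and put $Q=\mathbb E[\omega f^\top\mid u]$. Bessel's inequality gives $\mathbb E\|Q\|_F^2\le1$. The quadratic form of the kernel $\delta_0wS$ at $f$ is
$$\mathbb E\big[w\,(\omega^\top S\omega')(f^\top Sf')\big]=\mathbb E\big[w\operatorname{tr}(Q^\top SQ'S^\top)\big].$$
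By (5), this is at most $(1+t)\tau$ in absolute value.

For the lower bound assume $\tau>0$, and let $Q$ be the unit eigenfunction from (a). Its range lies in that of $\Sigma$. So $f=Q\omega$ has $\mathbb E|f|^2=1$ and $\mathbb E[\omega f^\top\mid u]=Q$, and the quadratic form equals $\tau$.

(c) Suppose $\nu=\|\mathcal V\|\ge1$, and let $Q\succeq0$ be a unit eigenfunction. Let $\Pi$ denote conditional expectation given $u$. Since $Q=\mathcal VQ/\nu$, we have $\|Q\|_F\le C$ pointwise. Hence
$$1=\mathbb E\|Q\|_F^2\le C\,\mathbb E\operatorname{tr}Q\le C\|\Pi Q\|_{L^2}.$$
Now $\Pi\mathcal V\Pi=\mathcal T\Pi$. The operator $\Pi\mathcal V(1-\Pi)$ has kernel $(m^\top Pr')\,W^*\otimes W^*$, so its norm is at most $C\gamma^{1/4}$. Applying $\Pi$ to $\nu Q=\mathcal VQ$ gives $(\nu-\tau)\|\Pi Q\|_{L^2}\le C\gamma^{1/4}$. ∎

**Lemma 2.**

(a) Let $k(x,x')=k(x',x)^\top$ be a bounded matrix-valued kernel. The norm of the block matrix $(k(x_i,x_j)\mathbf 1\{i\ne j\}/d)$ converges in probability to the norm of the integral operator with kernel $k$.

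(b) Fix finitely many measurable designs and $\zeta>0$. With probability tending to one, each is *matched* by a listed design. This means that the listed design at the $\hat u_i$ differs from the given design at the $u_i$ by at most $\zeta$, in root mean square over nodes or over pairs.

*Proof.* (a) For step kernels this is the law of large numbers. In general, approximate $k$ in $L^2$ by a step kernel. The operator norm changes by at most the $L^2$ error. The matrix norm changes by at most the empirical $L^2$ error, which converges to it.

(b) By $L^2$ approximation and the law of large numbers, we may assume that each design $f$ is uniformly continuous. By Assumption 2, $f$ at the points $O\hat u_i$ is then close in root mean square to $f$ at the $u_i$, for some random orthogonal $O$.

Fix a centered ball containing the support of $u$ in its interior. All but $o_p(d)$ of the $\hat u_i$ lie in it. On this ball, the rotated functions $f(O\,\cdot)$ form a compact set in the uniform norm. By the Weierstrass theorem, finitely many rational designs approximate all of them. These designs are listed once $d$ is large. ∎

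## Appendix B: Matrix-Weighted Self-Avoiding Walks

**Lemma 3.** Fix $A\ge1$ and $\varrho\in(0,1)$. For $i\ne j$ let $Y_{ij}=\mathbf M_{ij}+e_{ij}W_{ij}$. Here $\mathbf M$ and $W$ are deterministic symmetric block matrices with $K\times K$ blocks and zero diagonal blocks. The scalars $e_{ij}=e_{ji}$ are independent and centered, with variance at most $p_{ij}=p_{ji}$. Suppose that
$$\|\mathbf M_{ij}\|\le A/d,\qquad p_{ij}\le A/d,\qquad \|W_{ij}\|\le A.$$
Define $(\mathcal V_dQ)_i=\sum_jp_{ij}W_{ij}Q_jW_{ij}^\top$. Suppose also that
$$\lambda\ge\max\{1,\|\mathbf M\|\},\qquad \|\mathcal V_d\|\le\varrho\lambda^2,\qquad \ell\le A\log d,\qquad \varrho^\ell\le1/d .$$
Then for large $d$, the matrix $F$ in (2) satisfies
$$\|\mathbb EF-\mathbf M^\ell\|_F\le C\lambda^\ell d^{-1/2},\qquad \mathbb E\|F\|_F^2\le C\lambda^{2\ell}.$$
Here $C$ and the required size of $d$ depend only on $K,A,\varrho$.

*Proof.* **Step 1: unrestricted sums.** Each block row of $\mathbf M$ has norm at most $A/\sqrt d$, and each principal submatrix has norm at most $\lambda$. Consider all walks of length $a\ge1$ between two given nodes whose interior nodes lie in a given set. It follows that the sum of the products of $\mathbf M$ along them has norm at most
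$$A^2\lambda^a/d. \tag{6}$$
For a walk $\sigma$, let $p_\sigma$ and $W_\sigma$ be the products along it. The same argument, applied to the self-adjoint operator $\mathcal V_d$, gives
$$\sum_{\sigma:\,i\to j,\ |\sigma|=a}p_\sigma\|W_\sigma\|_F^2=\operatorname{tr}\big[(\mathcal V_d^a)_{ij}I\big]\le C\varrho^a\lambda^{2a}/d. \tag{7}$$

**Step 2: distinct nodes.** Consider $n\ge1$ walks, called *gaps*, with fixed endpoints and fixed lengths of total $a\le\ell$. Multiply the blocks of $\mathbf M$ along them in order, with fixed matrices inserted before, between and after the gaps. Sum over the $L\le\ell$ interior nodes, which must be distinct and avoid a fixed set. We claim that the result has norm at most
$$2(A^2/d)^n\lambda^a \tag{8}$$
times the product of the norms of the inserted matrices.

The indicator that $j_1,\dots,j_L$ are distinct equals
$$\det\big(\mathbf 1\{j_b=j_{b'}\}\big)_{b,b'}=\sum_{\varsigma}\operatorname{sgn}(\varsigma)\,\mathbf 1\{j\text{ is constant on each cycle of }\varsigma\},$$
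where $\varsigma$ runs over permutations. At most $\ell^{2t}$ permutations have $L-t$ cycles. Such a permutation moves $q\le2t$ positions, which form $q-t$ cycles. Fix the nodes at these positions, in at most $d^{q-t}$ ways. This leaves $n+q$ unrestricted sums of the kind in (6). The permutation therefore contributes at most
$$d^{q-t}(A^2/d)^{n+q}\lambda^a\le(A^2/d)^n\lambda^a(A^4/d)^t .$$
Summing over $t$ proves (8). The terms with $t\ge1$ contribute only $C\ell^2/d$ times (8).

**Step 3: the mean.** For $i\ne j$, $\mathbb EF_{ij}$ is the sum in Step 2 with $n=1$ and avoided set $\{i,j\}$. Its $t=0$ term differs from $(\mathbf M^\ell)_{ij}$ by the walks that visit $i$ or $j$ in their interior. Splitting these at the first such visit and using (6) bounds them by $C\ell\lambda^\ell/d^2$. So each off-diagonal block of $\mathbb EF-\mathbf M^\ell$ has norm at most $C\ell^2\lambda^\ell/d^2$. Each diagonal block has norm at most $A^2\lambda^\ell/d$. This proves the first bound.

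**Step 4: the second moment.** For $i\neq j$, expand
$$F_{ij}=\sum_E\Big(\prod_{\{k,l\}\in E}e_{kl}\Big)F_{ij}^E$$
over edge sets $E$, with deterministic $F_{ij}^E$. By orthogonality, $\mathbb E\|F_{ij}\|_F^2\le\sum_Ep_E\|F^E_{ij}\|_F^2$, where $p_E$ is the product of the $p_{kl}$ over $E$.

The sets $E$ that form an entire walk from $i$ to $j$ contribute at most $C\varrho^\ell\lambda^{2\ell}/d\le C\lambda^{2\ell}/d^2$, by (7).

Any other contributing $E$ is a union of vertex-disjoint paths, called *runs*. It has a possibly empty run starting at $i$, a possibly empty run ending at $j$, and $k\ge0$ inner runs. A walk containing $E$ orders and orients the inner runs in one of $2^kk!$ ways. It chooses the lengths of the $k+1$ gaps in at most $\ell^k$ ways. By (8),
$$\|F_{ij}^E\|\le2\cdot2^kk!\,\ell^k(A^2/d)^{k+1}\lambda^{\ell}\prod_{\text{runs }\sigma}\lambda^{-|\sigma|}\|W_\sigma\|.$$
By (7), the sum of $p_\sigma\lambda^{-2|\sigma|}\|W_\sigma\|^2$ is at most $C$ over runs with one prescribed endpoint, and at most $Cd$ over all runs. The inner runs are unordered, so these sets contribute at most
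$$C\lambda^{2\ell}\sum_{k\le\ell}(2^kk!\,\ell^k)^2\Big(\frac{A^2}d\Big)^{2k+2}\frac{(Cd)^k}{k!}\le\frac{C\lambda^{2\ell}}{d^2}\sum_{k\ge0}\Big(\frac{C\ell^3}d\Big)^k\le\frac{C\lambda^{2\ell}}{d^2}.$$
Summing over $i$ and $j$ completes the proof. ∎

## Appendix C: Proof of Theorem 1

Let $\mathcal F$ be generated by the $x_i$, the sources, $X^{(1)}$ and the colorings. Given $\mathcal F$, the entries of $X^{(2)}$ above the diagonal are independent Bernoulli variables with means $\varepsilon H^{(2)}_{ij}$, where
$$H^{(2)}_{ij}=\frac{H_{ij}(1-X^{(1)}_{ij})}{1-(1-2\varepsilon)H_{ij}}\le\frac{2B}d,\qquad \mathbb E\|H^{(2)}-H\|_F^2=O(1/d).$$
The same holds for $X^{(3)}$ given $\mathcal F$ and $X^{(2)}$, with an analogous matrix $H^{(3)}$.

**Step 1: validation.** There are $O(d\log^2d)$ candidates $\tilde H$, all with entries in $[0,B/d]$. By Bernstein's inequality,
$$\langle\tilde H,X^{(3)}/\varepsilon-H^{(3)}\rangle=O_p\big(\sqrt{\log d/d}\big)$$
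uniformly over them. So the validation score equals $\|\tilde H-H\|_F^2-\|H\|_F^2+o_p(1)$, uniformly. Losses are at most $B^2$. Hence the risk of $\hat H$ is at most the expected smallest loss of a candidate, plus $o(1)$. It suffices to exhibit a good candidate, chosen in an $\mathcal F$-measurable way.

**Step 2: the risk of a candidate.** Put $D=H-H^0$, $s_i=s(\hat u_i)$ and $y=(X^{(2)}/\varepsilon-H^0)\xi$. The loss of (3) is
$$\|D\|_F^2-2\sum_is_iy_i(D\xi)_i+\sum_is_i^2y_i^2 .$$
Symmetrizing, zeroing the diagonal and clipping do not increase it. We have
$$\mathbb E[y\mid\mathcal F]=D\xi+(H^{(2)}-H)\xi,\qquad \operatorname{Var}(y_i\mid\mathcal F)\le\frac{2B}{\varepsilon d},\qquad (D\xi)_i^2\le \frac{B^2}d .$$
With $A_0=B^2+2B/\varepsilon$, it follows that
$$\mathbb E\big[\|\tilde H-H\|_F^2\mid\mathcal F\big]\le\|D\|_F^2-2\sum_is_i(D\xi)_i^2+\frac{A_0}d\sum_is_i^2+o(1), \tag{9}$$
where the remainder tends to zero in mean.

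Below, $b$ always matches $\bar g$ within $\zeta$ in the sense of Lemma 2(b). Thus $\|D\|_F^2\le R_0+C\zeta$ with probability tending to one. We let $\zeta\to0$ after $d\to\infty$.

**Step 3: a gain of order $\gamma$.** Let $\phi_1,\phi_2,\dots$ be an $L^2$-orthonormal basis of the span of the coordinates of $m(u)$. There are at most $K$ of these functions, and they are bounded. Put
$$a_k(x)=\mathbb E'[\delta\,\phi_k(u')]=\mathbb E'[r^\top Pm'\,\phi_k(u')],\qquad \Gamma_k(u)=\mathbb E[a_k^2\mid u]\le B^2 .$$
Parseval's identity gives $\Gamma=\sum_k\Gamma_k$, so $\mathbb E\Gamma_k^2\ge\gamma/K^2$ for some $k$.

Match the node design $(\phi_k/\|\phi_k\|_\infty,\ \Gamma_k/A_0)$, and take $\xi$ proportional to $(\phi(\hat u_j))_j$. By the law of large numbers, the numbers $\sqrt d\,(D\xi)_i$ approach $a_k(x_i)$ in root mean square. The right side of (9) therefore tends to
$$R_0-\frac{2\,\mathbb E\Gamma_k^2}{A_0}+\frac{\mathbb E\Gamma_k^2}{A_0}\le R_0-\frac{\gamma}{K^2A_0}. \tag{10}$$

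**Step 4: the walk matrix above the threshold.** Let $\tau\ge1+\eta$, and let $\zeta_0>0$ be a small constant depending only on $K,B,\eta$. If $\gamma>\zeta_0^4$, then (10) already gives a constant gain. So assume $\gamma\le\zeta_0^4$.

The matrix $W^*$ is a Lipschitz function of the bounded quantities $(m,\Sigma^{1/2},m',\Sigma'^{1/2})$. So the feature space has a partition into at most $n_0=n_0(K,B,\zeta_0)$ measurable cells, and a design $W^\circ$ that is constant on pairs of cells, with
$$\|W^\circ-W^*\|\le\zeta_0,\qquad \|W^\circ\|\le B^4 .$$
Let the listed design $(b,W)$ match $(\bar g,W^\circ)$ within $\zeta\le\zeta_0$.

Condition on the $x_i$ and the sources. Then $Y$ has the form in Lemma 3, with
$$W_{ij}=W(\hat u_i,\hat u_j),\qquad \mathbf M_{ij}=(1-2\varepsilon)D_{ij}W_{ij},\qquad p_{ij}=H_{ij}.$$
Replacing $(b,W)$ at the $\hat u_i$ by $(\bar g,W^*)$ at the $u_i$ changes $\mathbf M$ and $\mathcal V_d$ by at most $C\zeta_0$ in Frobenius norm. By Lemmas 1 and 2(a), with probability tending to one,
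$$\lambda:=\|\mathbf M\|\ge(1-2\varepsilon)(\tau-C\zeta_0),\qquad \|\mathcal V_d\|\le\tau+C\zeta_0 .$$
We have $(1-2\varepsilon)^2\tau\ge1+3\eta/5$. So for small $\zeta_0$, we get $\lambda\ge1$ and $\|\mathcal V_d\|\le\varrho\lambda^2$ with $\varrho=(1+\eta/2)^{-1}$. Lemma 3 applies.

Next we control the color coding. The matrix $\bar F$ is unbiased for $F$ given $Y$, and the normalizing probability is at least $e^{-\ell-1}$. Also $\|Y_{ij}\|\le KB^4(X^{(1)}_{ij}+B/d)$. Apply Lemma 3 to these scalar majorants, with $2KB^5$ in the role of $\lambda$. It shows that one coloring has expected squared Frobenius norm at most $Ce^{2\ell}(2KB^5)^{2\ell}$. Hence
$$\mathbb E\|\bar F-F\|_F^2\le C(e/3)^{2\ell}\to0 .$$

Let $v$ be a unit eigenvector of $\mathbf M$ with eigenvalue $\pm\lambda$. We have shown that
$$|\mathbb E\,v^\top\bar Fv|\ge\lambda^\ell/2,\qquad \mathbb E\|\bar F\|_F^2\le C\lambda^{2\ell}.$$
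Let $\hat v$ be the member of the computed eigenbasis that maximizes $|\hat v^\top v|$. Expanding in that basis gives $|v^\top\bar Fv|\le\|\bar F\|_F\,|\hat v^\top v|$. By the Cauchy–Schwarz inequality, $\mathbb E(\hat v^\top v)^2\ge c$. So for some constant $c_1>0$, with probability at least $c_1$,
$$|\mathbf M\hat v|\ge\lambda\,|\hat v^\top v|\ge c_1. \tag{11}$$

**Step 5: a constant gain.** Let $\mathbf M^\circ$ have blocks $(1-2\varepsilon)D_{ij}W^\circ(u_i,u_j)$, so that $\|\mathbf M-\mathbf M^\circ\|\le C\zeta$. For a cell $U$ and $a\le K$, put $\xi^{U,a}_j=\mathbf 1\{u_j\in U\}\,\hat v_{j,a}$. Since $W^\circ$ is constant on pairs of cells,
$$|\mathbf M^\circ\hat v|\le B^4\sum_{U,a}|D\xi^{U,a}| .$$
Put $c_2=c_1/(4KB^4n_0)$. On the event (11), for small $\zeta$, some pair $(U,a)$ therefore has $|D\xi^{U,a}|\ge2c_2$.

Let $(\phi,s)$ match the node design $(\mathbf 1_U,\ c_2^2/A_0)$, and put $\tilde\xi_j=\phi(\hat u_j)\hat v_{j,a}$. Since $|D_{ij}|\le B/d$,
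$$|D(\tilde\xi-\xi^{U,a})|\le\big\|D\operatorname{diag}\big(\phi(\hat u_j)-\mathbf 1_U(u_j)\big)\big\|_F\le B\zeta .$$
Also $|\tilde\xi|\le1$. So for small $\zeta$, the unit vector $\xi=\tilde\xi/|\tilde\xi|$ has $|D\xi|\ge c_2$. The right side of (9) is then at most $R_0-c_2^4/A_0+C\zeta+o(1)$.

Off the event (11), use the candidate $H^0$. The limiting risk is at most $R_0-c_1c_2^4/A_0$. Together with (10) and $\gamma\le B^4$, this proves the bound.

Finally, designs built from a measurable function of $u$ are still measurable designs in $u$. The proof used only that $X$ is independent of the sources given the $x_i$. It therefore applies unchanged to any such function. ∎

## Appendix D: Proof of Theorem 2

Constants here may also depend on $\kappa$. Since $\mathcal G_d\le B^2$, we may assume that $\gamma$ is below a small constant.

**Step 1: two posterior draws.** By Assumption 2, the optimal estimator is $\mathbb E[H\mid X,\mathcal U]$. Let $Z=(z_i)$, and let $\tilde Z$ be an independent draw from the posterior given $(X,\mathcal U)$. Tildes denote quantities computed from $\tilde Z$. Put
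$$q=\frac1{d^2}\sum_{i\ne j}\delta_{ij}\tilde\delta_{ij},\qquad |q|\le B^2 .$$
Then
$$\mathcal G_d=\mathbb E\big\|\mathbb E[H-\bar H\mid X,\mathcal U]\big\|_F^2+o(1)=\mathbb Eq+o(1).$$

Define a reference law $\mathbb Q$ as follows. The features $\mathcal U$ have their usual law. Given $\mathcal U$, the objects $Z,\tilde Z,X$ are independent, $Z$ and $\tilde Z$ follow the conditional prior, and the edges are independent Bernoulli$(\bar H_{ij})$.

Let $L_Z$ be the likelihood ratio of $X$ given $(Z,\mathcal U)$ relative to $\mathbb Q$, and let $L$ be its average over $Z$. The true law $\mathbb P$ of $(\mathcal U,X,Z,\tilde Z)$ has density $L_ZL_{\tilde Z}/L$ with respect to $\mathbb Q$. Moreover $\mathbb P(L\le1/d)\le1/d$, and
$$\mathbb E_{\mathbb Q}[L_ZL_{\tilde Z}\mid\mathcal U,Z,\tilde Z]=\prod_{i<j}\left(1+\frac{\delta_{ij}\tilde\delta_{ij}}{d\,\bar g_{ij}(1-\bar g_{ij}/d)}\right)\le C\exp\Big(\frac1{2d}\sum_{i\ne j}\frac{\delta_{ij}\tilde\delta_{ij}}{\bar g_{ij}}\Big).$$

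Put $t=\eta/4$ and $w=1/\bar g+t/B$, so that $w\le(1+t)/\bar g$. Let $\mathcal A$ be any event determined by $(\mathcal U,\tilde Z)$. On $\{q>q_0\}$ we have $1\le e^{td(q-q_0)/(2B)}$. Therefore
$$\mathbb P(q>q_0)\le\frac1d+\mathbb P(\mathcal A^c)+Cd\,e^{-tdq_0/(2B)}\,\mathbb E_{\mathbb Q}\big[\mathbf 1_{\mathcal A}e^{\Psi}\big],\qquad \Psi=\frac1{2d}\sum_{i\ne j}w_{ij}\delta_{ij}\tilde\delta_{ij}. \tag{12}$$

**Step 2: the typical event.** Stack the $\omega_i$ into $\boldsymbol\omega\in\mathbb R^{dK}$. By (4),
$$\Psi=\tfrac12\boldsymbol\omega^\top\mathbf N\boldsymbol\omega+\beta^\top\boldsymbol\omega,$$
where $\mathbf N_{ii}=0$ and
$$\mathbf N_{ij}=\frac1d\,\tilde\delta_{ij}w_{ij}S_{ij},\qquad \beta_i=\frac1d\sum_{j\ne i}\tilde\delta_{ij}w_{ij}\,\Sigma_i^{1/2}Pm_j .$$
Both $\mathbf N$ and $\beta$ depend only on $(\mathcal U,\tilde Z)$. Under $\mathbb P$, the pairs $(\tilde z_i,u_i)$ are i.i.d. with law $\mu$.

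By Lemmas 1(b) and 2(a), $\kappa\|\mathbf N\|$ converges in probability to a limit that is at most
$$(1+\eta/4)(1-\eta)+C\gamma^{1/4}\le1-\eta/2 .$$

By the law of large numbers, $|\beta|^2/d\to\mathbb E|\beta_\infty(x)|^2$ in probability, where
$$\beta_\infty(x)=\mathbb E'\big[(r^\top Pm')\,w\,\Sigma^{1/2}Pm'\big].$$
Since $\mathbb E'|\Sigma^{1/2}Pm'|^2=\Gamma(u)$, the Cauchy–Schwarz inequality gives $|\beta_\infty|^2\le C\,\Gamma(u)\,\mathbb E'(r^\top Pm')^2$. Taking expectations gives $\mathbb E|\beta_\infty|^2\le C\gamma$.

So for any $\zeta>0$, the event
$$\mathcal A=\big\{\kappa\|\mathbf N\|\le1-\eta/4,\ \ |\beta|^2\le Cd(\gamma+\zeta)\big\}$$
has probability tending to one.

**Step 3: the exponential moment.** Under $\mathbb Q$, condition on $(\mathcal U,\tilde Z)\in\mathcal A$. The $\omega_i$ are independent, and Assumption 3 gives $\mathbb Ee^{a^\top\boldsymbol\omega}\le e^{\kappa|a|^2/2}$ for all $a\in\mathbb R^{dK}$. Let $\mathbf N_+$ be the positive part of $\mathbf N$, and let $\chi$ be an independent standard Gaussian vector. Then
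$$\begin{aligned}
\mathbb Ee^\Psi&\le\mathbb E\exp\big((\mathbf N_+^{1/2}\chi+\beta)^\top\boldsymbol\omega\big)\le\mathbb E\exp\big(\tfrac\kappa2|\mathbf N_+^{1/2}\chi+\beta|^2\big)\\
&=\det(I-\kappa\mathbf N_+)^{-1/2}\exp\big(\tfrac\kappa2\beta^\top(I-\kappa\mathbf N_+)^{-1}\beta\big)\le\exp\big(C\operatorname{tr}\mathbf N_++C|\beta|^2\big).
\end{aligned}$$
Here $\operatorname{tr}\mathbf N_+\le\sqrt{dK}\,\|\mathbf N\|_F\le C\sqrt d$.

The last term in (12) is thus at most
$$Cd\exp\big(-tdq_0/(2B)+C\sqrt d+Cd(\gamma+\zeta)\big).$$
It tends to zero when $q_0$ is a large enough constant multiple of $\gamma+\zeta$. Since $q$ is bounded, $\limsup\mathbb Eq\le C(\gamma+\zeta)$. Let $\zeta\to0$. ∎

## Appendix E: Proof of Proposition 1

Assume $\lambda_p>0$. Since $\gamma=0$, we have $\delta=\omega^\top S\omega'$. A unit top eigenfunction therefore has the form $\omega^\top f(u)$, with $f$ in the range of $\Sigma$. It satisfies $\mathbb E|f|^2=1$ and $\lambda_p=|\mathbb Ef^\top Sf'|$.

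Test $\mathcal T$ on $Q=ff^\top/|f|$, with $Q=0$ where $f=0$. By the Cauchy–Schwarz inequality,
$$\tau\ge\mathbb E\frac{(f^\top Sf')^2}{|f|\,|f'|\,\bar g}\ge\frac{\lambda_p^2}{\mathbb E[\,|f|\,|f'|\,\bar g\,]}=\frac{\lambda_p^2}{\mathbb E[\,|f|\,|f'|\,g\,]}\ge\frac{\lambda_p^2}{\lambda_1}.$$

If $\Sigma$ and $\bar g$ are constant, then $\lambda_p=\|S\|$ and $\tau=\|S\|^2/\bar g$. Also $\lambda_1=\bar g$, because $g>0$ and $\mathbb E'g=\bar g$. ∎
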